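# Sharp Thresholds for Maximum Likelihood Mutual Information on High-Dimensional Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum Likelihood Mutual Information (MLMI) fits a density ratio by a non-negative combination of Gaussian kernels centered at sample points. We determine how many centers it needs for two standard normal vectors in $\mathbb R^d$ with coordinatewise correlation $\rho$, as $d\to\infty$. If $\rho\to0$, there is an all-or-nothing threshold. With at most $e^{(1-\epsilon)d}$ centers, every fit is worse in Kullback–Leibler divergence than assuming independence. With $e^{(1+\epsilon)d}$ centers, the model captures all the mutual information. If moreover the mutual information stays bounded away from zero, multiplying the centers by one common scalar lowers the requirement to $\exp((\frac32+o(1))d\rho^{2/3})$, and no choice of scalar does better. For fixed $\rho$, a bounded number of centers improves on independence when $\rho>1/\sqrt2$, while exponentially many are necessary when $\rho<1/\sqrt2$.

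## 1. Introduction

The *mutual information* (MI) of two random vectors is the mean logarithm of their *density ratio*:

$$I:=\iint p_{\mathrm{xy}}(x,y)\log g_0(x,y)\,\mathrm dx\,\mathrm dy,\qquad g_0(x,y):=\frac{p_{\mathrm{xy}}(x,y)}{p_{\mathrm x}(x)p_{\mathrm y}(y)}.$$

Suzuki et al. (2008) introduced MLMI, which fits $g_0$ directly and so avoids estimating three densities. Their model is a non-negative combination of $b$ Gaussian kernels with a common width, centered at randomly chosen sample points. They take $b=\min(200,n)$, where $n$ is the sample size.

Their convergence theorem bounds the Hellinger error by an estimation term plus an approximation term. The second term is not evaluated. One might hope that it is small when the dependence is weak, because $g_0$ is then a mild function even in high dimension.

In this paper, we evaluate the approximation error on the correlated Gaussian pairs commonly used to benchmark MI estimators (Poole et al., 2019; McAllester and Stratos, 2020). Suppose that $I$ tends to a positive constant as the dimension $d$ grows. We show that the model is asymptotically no better than a constant function until it has about $e^d$ centers, and that just above this threshold it is asymptotically exact. Hence no rule for choosing coefficients, widths, or centers among the sample points makes MLMI consistent for $g_0$ with $e^{(1-\epsilon)d}$ samples.

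We then determine how far a small change improves the method. Dilating all centers by a common factor reduces the logarithm of the required sample size from $d$ to $\frac32(2I)^{1/3}d^{2/3}$. We also find the exact fraction of MI captured below this second threshold. Both thresholds are attained by the MLMI optimization problem, with specified widths and with the centers withheld from the fit. The strongest earlier bound that we know to apply here requires only $\log b$ of order $\sqrt d$ (Section 3.2).

## 2. Thresholds for the Number of Centers

This section sets up the problem and states the results. All proofs are in the Appendix.

### 2.1 Formulation

Let $z=(x,y)\in\mathbb R^{2d}$. Under $P$, the $d$ coordinate pairs of $x$ and $y$ are independent standard bivariate normal vectors with correlation $\rho\in(0,1)$. The product $Q$ of the marginals is the standard normal law, and

$$I=-\tfrac d2\log(1-\rho^2).$$

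We write $Ph$ and $Qh$ for expectations. Unless stated otherwise, limits are taken as $d\to\infty$, and $\rho$ and $b$ may depend on $d$.

The centers $c_\ell=(u_\ell,v_\ell)$, $\ell=1,\dots,b$, are the first $b$ points of an i.i.d. sample from $P$. For a width $\sigma>0$ and a *dilation* $\gamma\in\mathbb R$, let

$$\varphi_\ell(z):=\exp\left(-\frac{\|z-\gamma c_\ell\|^2}{2\sigma^2}\right),\qquad \mathcal G_b(\sigma,\gamma):=\Big\{\sum_\ell\alpha_\ell\varphi_\ell\ \Big|\ \alpha\ge0,\ \alpha\ne0\Big\}.$$

The model of Suzuki et al. has $\gamma=1$. Given $N$ pairs, let $P_N$ denote the average over the pairs $(x_i,y_i)$, and $Q_N$ the average over $(x_i,y_j)$ with $i\ne j$. MLMI computes

$$\widehat g\in\operatorname*{arg\,max}\{P_N\log g\mid g\in\mathcal G_b(\sigma,\gamma),\ Q_Ng=1\},\qquad \widehat I:=P_N\log\widehat g.\tag{1}$$

The population objective and its maximum are

$$J(g):=P\log g-\log Qg,\qquad J_b(\sigma,\gamma):=\max_{g\in\mathcal G_b(\sigma,\gamma)}J(g).$$

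The maximum is a random function of the centers. For fixed $d$, $b$, $\sigma$ and $\gamma$, it is the limit of $\widehat I$ as $N\to\infty$, by the uniform law of large numbers.

Let $P_g$ be the law with density $g/Qg$ with respect to $Q$, and let $h_Q^2(g,g'):=Q(\sqrt g-\sqrt{g'})^2$. Then

$$I-J(g)=\mathrm{KL}(P\|P_g)\ge h_Q^2(g/Qg,\,g_0).\tag{2}$$

In particular, $J(g)<0$ means that the fitted joint law is farther from $P$ than $Q$ is.

### 2.2 Kernels Centered at Sample Points

**Theorem 1** *Suppose that $\rho\to0$, and fix $\epsilon\in(0,1)$.*

*(a) If $b\le e^{(1-\epsilon)d}$, then for all large $d$, with probability at least $1-1/d$,*

$$J_b(\sigma,1)<0\quad\text{for every }\sigma>0.$$

*(b) If $b\ge e^{(1+\epsilon)d}$, then $I-J_b(1,1)\to0$ in probability.*

The threshold has a geometric interpretation. For $g\in\mathcal G_b(\sigma,1)$, the point $z+\sigma^2\nabla\log g(z)$ is a convex combination of the centers. So $g$ can be flat only inside their convex hull. About $e^d$ Gaussian points in $\mathbb R^{2d}$ are needed before the hull contains a typical new point (cf. Pivovarov, 2007).

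When MI is bounded, the failure also occurs in the Hellinger distance, and it persists in a larger model.

**Theorem 2** *Suppose that $I\to I_0\in(0,\infty)$ and $b\le e^{(1-\epsilon)d}$ for a fixed $\epsilon\in(0,1)$. Let $\mathcal G_b^+$ consist of all non-zero finite non-negative combinations of the constant function and kernels with $\gamma=1$, where each term may have its own width. Then, in probability,*

$$\sup_{g\in\mathcal G_b^+}J(g)\to0,\qquad \inf_{g\in\mathcal G_b^+}h_Q^2(g,g_0)\to1-e^{-I_0/2}.$$

*Constant functions already attain both limits.*

To treat fixed $\rho$, put $s_\pm:=1\pm\rho$ and $f(t):=t-1-\log t$. For $w_\pm>0$, $|r_\pm|<1$, $a\in\mathbb R$ and $\lambda\in[0,1)$, define

$$R(w,r):=\frac12\sum_\pm\big[f(w_\pm)-\log(1-r_\pm^2)\big],$$

$$\Delta(a,\lambda,w,r):=\frac12\sum_\pm\left[f\left(\frac{s_\pm(1-r_\pm^2)}{1-\lambda}\right)+\frac{s_\pm(r_\pm-a\sqrt{w_\pm})^2}{1-\lambda}\right].$$

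**Theorem 3** *Fix $\rho\in(0,1)$.*

*(a) If $\rho<1/\sqrt2$, there is $\kappa>0$ such that the conclusion of Theorem 1(a) holds for $b\le e^{\kappa d}$.*

*(b) If $\rho>1/\sqrt2$ and $b>2(1+\rho^2)/(2\rho^2-1)$ is fixed, then $\sup_\sigma J_b(\sigma,1)>0$ with probability tending to one.*

*(c) If $d^{-1}\log b\to R_0\in(0,\infty)$, then in probability*

$$\frac{I-\sup_\sigma J_b(\sigma,1)}{d}\to\min\{\Delta(\lambda,\lambda,w,r)\mid 0\le\lambda<1,\ R(w,r)\le R_0\}.$$

For example, take $b=200$, $\rho=0.7$ and $d$ large, so that $I>d/3$. With high probability over the centers, the MLMI estimate converges as $N\to\infty$ to a negative number, for every fixed width.

### 2.3 Dilated Centers

Let $\Lambda:=\frac32d\rho^{2/3}$. When $\rho\to0$, we have $\Lambda\sim\frac32(2I)^{1/3}d^{2/3}$.

**Theorem 4** *Suppose that $\rho\to0$, $\liminf I>0$ and $\Lambda^{-1}\log b\to\theta\in[0,\infty)$. Then, in probability,*

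$$\frac1I\sup_{\sigma,\gamma}J_b(\sigma,\gamma)\to1-\big(\max\{1-\theta^{3/2},0\}\big)^2.$$

*The limit is unchanged under the restriction $\gamma=\sqrt{1+\sigma^2}$. If $\theta>1$ and $\gamma=\sqrt{1+\sigma^2}=\rho^{-1/3}$, then $I-J_b(\sigma,\gamma)\to0$ in probability.*

The optimal dilation is thus a function of the width, and it adds no tuning parameter.

Informally, the exponent $2/3$ arises as follows. The coefficients select rare centers whose two halves have empirical correlation $\tau\gg\rho$, which costs $d\tau^2/2$ in $\log b$. Covering the data with kernels of squared width about $1/\lambda$ costs a further $d\lambda$. The fitted correlation is $\lambda\tau$, and the least total cost subject to $\lambda\tau=\rho$ is $\Lambda$.

### 2.4 Convergence of the Estimator

**Theorem 5** *Suppose that $\rho\to0$, $\liminf I>0$ and $n\ge d^3b$. Use $b$ of the $n$ sample points as centers, and solve (1) on the other $N=n-b$ points. Assume one of the following:*

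*(i) $\sigma=\gamma=1$ and $d^{-1}\log b\to R_0\in(1,1.1]$;*

*(ii) $\gamma=\sqrt{1+\sigma^2}=\rho^{-1/3}$ and $\Lambda^{-1}\log b\to\theta\in(1,\infty)$.*

*Then $\widehat I-I$, $J(\widehat g)-I$ and $h_Q(\widehat g,g_0)$ tend to zero in probability.*

Any selection of centers from the sample gives a submodel of the model with $b=n$. Therefore, when $\rho\to0$ and $\liminf I>0$, Theorems 1, 4 and 5 determine the sample size needed for $I-J(\widehat g)\to0$. It is $e^{(1+o(1))d}$ without dilation and $e^{(1+o(1))\Lambda}$ with dilation.

## 3. Relation to Existing Results

Here we compare the theorems with earlier bounds and identify the known ideas used in the proofs.

### 3.1 General Limits on MI Estimation

Nguyen et al. (2010) obtained rates for convex density ratio estimators over fixed function classes. Gao et al. (2015) proved that nearest-neighbor estimators need a sample size exponential in MI in a given dimension. McAllester and Stratos (2020) showed that distribution-free lower confidence bounds on MI are at most of order $\log n$. These two obstructions are caused by large MI. Theorems 1, 2 and 4 apply even when MI is bounded.

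### 3.2 Common Information

Each Gaussian kernel is a function of $x$ times a function of $y$, so $P_g$ is a mixture of $b$ product laws. Its posterior label $W$ satisfies $I(X,Y;W)\le\log b$ and $I(X;Y\mid W)\le I-J(g)$. Lower bounds on $b$ thus follow from the common information of Wyner (1975), whose relaxed version was computed for Gaussian vectors by Sula and Gastpar (2022).

When $I\to I_0\in(0,\infty)$, their formula shows that a vanishing loss requires $\log b\ge(1-o(1))\sqrt{2I_0d}$. This holds for every non-negative product basis, and it does not account for the cost of tying the kernels to sample points.

### 3.3 Random Codebooks and Kernels in High Dimension

The function $R$ is a divergence plus a mutual information. Rates of this form are familiar from coding with mismatched random codebooks (Kontoyiannis and Zamir, 2006). Our Lemma 7 combines the likelihood encoder (Song et al., 2016) with the truncation argument for importance sampling of Chatterjee and Diaconis (2018). The choice $\gamma=\sqrt{1+\sigma^2}$ is an analogue of variance correction in kernel density estimation (Jones, 1991).

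Biroli and Mézard (2024) studied equally weighted kernel density estimators with exponentially many samples, and found transitions as the bandwidth varies. In MLMI the weights are optimized. Also, a bounded MI is invisible at the usual accuracy $o(d)$ of large deviations. Lemma 6 handles both points: it holds simultaneously for all weights, widths and dilations, and its bound on the loss has no additive error term.

### 3.4 Discussions

Table 1: Leading order of $\log b$ required for $I-J(g)\to0$ when $I\to I_0\in(0,\infty)$.

| Basis functions | $\log b$ | Status |
|---|---|---|
| Arbitrary non-negative products | $(2I_0)^{1/2}d^{1/2}$ | Necessary (Section 3.2) |
| Kernels at dilated sample points | $\frac32(2I_0)^{1/3}d^{2/3}$ | Necessary and sufficient (Theorem 4) |
| Kernels at sample points | $d$ | Necessary and sufficient (Theorem 1) |

These thresholds belong to the kernel models. The Gaussian family has one parameter and is easy for an estimator that knows it.

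The lower bounds concern the quality of the fitted ratio, and they cover widths chosen by cross-validation. When $b$ is comparable to $n$, the number $\widehat I$ may differ from $J(\widehat g)$ through overfitting. We do not prove that cross-validation finds the widths of Theorem 5.

## 4. Conclusions

For weakly correlated Gaussian vectors, the MLMI model passes from capturing none of the MI to capturing all of it at $e^{(1+o(1))d}$ centers. When MI tends to a positive constant, a common dilation of the centers lowers the requirement to $\exp(\Theta(d^{2/3}))$, with an explicit and optimal constant. For fixed correlation, the undilated model has a further transition at $\rho=1/\sqrt2$. The corresponding thresholds for non-Gaussian data remain open.

## Appendix: Proofs

### Notation and Two Lemmas

Put $\lambda:=1/(1+\sigma^2)$ and $a:=\gamma\lambda$. Let $k_c$ be the density of $\mathcal N(ac,(1-\lambda)\mathrm{Id})$, and let $p$ be the density of $P$. Completing the square shows that the laws $P_g$ with $g\in\mathcal G_b(\sigma,\gamma)$ are exactly the mixtures $\sum_\ell\pi_\ell k_{c_\ell}$, where $\pi$ is a probability vector.

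For a point $z=(x,y)$ and a center $c=(u,v)$, write

$$\xi_\pm:=\frac{x\pm y}{\sqrt{2s_\pm}},\qquad \zeta_\pm:=\frac{u\pm v}{\sqrt{2s_\pm}}.$$

Under $P\otimes P$, these are four independent standard normal vectors in $\mathbb R^d$. We will use the Chernoff bound

$$\Pr(\chi_d^2>td)\le e^{-df(t)/2}\quad(t>1),\tag{3}$$

and the fact that $f(5)/2>1.19$.

**Lemma 6** *Let $d\ge4$. With probability at least $1-1/d$ over the centers, the following holds. For every $\sigma$, $\gamma$ and $g\in\mathcal G_b(\sigma,\gamma)$, there are $w,r$ such that*

$$R(w,r)\le\frac{\log(bd^4)}{d-3},\qquad I-J(g)\ge d\,\Delta(a,\lambda,w,r).$$

*Step 1: An event for the centers.* For $\xi,\zeta\in\mathbb R^d$, let

$$S:=\min_{m\in\mathbb R}\|\zeta-m\xi\|^2,\qquad \Psi(\xi,\zeta):=\tfrac12\big[\|\zeta\|^2-d-d\log(S/d)\big].$$

For independent standard normal vectors, $S\sim\chi^2_{d-1}$ and $\|\zeta\|^2-S\sim\chi_1^2$ are independent. Put $\beta=1-3/d$ and $j=(d-3)/2$. Integrating against these two densities and using $\Gamma(j+1)\ge(j/e)^j$ gives

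$$\mathrm Ee^{\beta\Psi}=\Big(\frac d3\Big)^{1/2}\cdot\frac{(d/(2e))^j}{\Gamma(j+1)}\cdot\frac d3\le\Big(\frac{ed}{3}\Big)^{3/2}\le d^{3/2}.$$

Let $\Psi_\ell(z):=\sum_\pm\Psi(\xi_\pm,\zeta_{\ell,\pm})$. By Markov's inequality, with probability at least $1-1/d$,

$$\sum_\ell Pe^{\beta\Psi_\ell}\le bd^4.\tag{4}$$

Fix centers satisfying (4). We may assume that all $\zeta_{\ell,\pm}$ are non-zero.

*Step 2: The bound on $R$.* Let $\widehat p=\sum_\ell\pi_\ell k_{c_\ell}$ be the density of $P_g$. Draw $Z\sim P$, and then a label $W$ with $\Pr(W=\ell\mid Z)=\pi_\ell k_{c_\ell}(Z)/\widehat p(Z)$. Define $w,r$ by

$$\mathrm E\|\zeta_{W,\pm}\|^2=dw_\pm,\qquad \mathrm E\,\xi_\pm^\top\zeta_{W,\pm}=dr_\pm\sqrt{w_\pm}.$$

We have $|r_\pm|<1$, because $\xi_\pm$ is continuous and $W$ is discrete. In each of the two blocks, taking $m=r_\pm\sqrt{w_\pm}$ shows that $\mathrm ES\le dw_\pm(1-r_\pm^2)$. Two applications of Jensen's inequality and (4) give

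$$dR(w,r)\le\mathrm E\Psi_W(Z)\le\beta^{-1}\log\sum_\ell Pe^{\beta\Psi_\ell}\le\beta^{-1}\log(bd^4).$$

*Step 3: The bound on the loss.* By (2) and the definition of $W$,

$$I-J(g)=\mathrm E\log\frac{p(Z)}{k_{c_W}(Z)}+\mathrm E\log\frac{\Pr(W\mid Z)}{\pi_W}.$$

The first term equals

$$\frac d2\sum_\pm\left[\frac{s_\pm\{1-r_\pm^2+(r_\pm-a\sqrt{w_\pm})^2\}}{1-\lambda}-1-\log\frac{s_\pm}{1-\lambda}\right].$$

The second term is at least $I(W;Z)$. The residual $\xi_\pm-r_\pm w_\pm^{-1/2}\zeta_{W,\pm}$ has mean squared norm $d(1-r_\pm^2)$. Since the isotropic normal law maximizes entropy for a given second moment,

$$I(W;Z)\ge-\frac d2\sum_\pm\log(1-r_\pm^2).$$

The sum of the last two displays is $d\Delta$. ■

**Lemma 7** *Let $(\rho,a,\lambda,w,r)$, with $\lambda>0$, stay in a compact subset of $[0,1)\times\mathbb R\times[0,1)\times(0,\infty)^2\times(-1,1)^2$. If $\log b\ge dR(w,r)+2d^{3/5}$, then*

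$$\mathrm E[I-J_b(\sigma,\gamma)]\le d\,\Delta(a,\lambda,w,r)+o(1).$$

*Step 1: A change of measure.* Discarding centers only decreases $J_b$, so assume $\log b=O(d)$. Let $\nu$ be the law of $(z,c)$ under which $z\sim P$ and

$$\zeta_\pm=\sqrt{w_\pm}\Big(r_\pm\xi_\pm+\sqrt{1-r_\pm^2}\,\xi'_\pm\Big),$$

with independent standard normal $\xi'_\pm$. Let $L:=\mathrm d\nu/\mathrm d(P\otimes P)$. Let $\omega(c)$ be the density of the $c$-marginal of $\nu$ with respect to $P$, and put

$$G(z,c):=\log\frac{\omega(c)k_c(z)}{p(z)L(z,c)}=\log\frac{k_c(z)}{\nu(z\mid c)}.$$

The formula for the divergence between normal laws gives $\nu\log L=dR$ and $\nu G=-d\Delta$.

*Step 2: Concentration.* Let $Z\sim P$ be independent of the centers. Write $L_\ell=L(Z,c_\ell)$, $G_\ell=G(Z,c_\ell)$ and $\bar L=b^{-1}\sum_\ell L_\ell$. Given $Z$, the $L_\ell$ are i.i.d. with mean one. Truncate them at $M=\exp(dR+d^{3/5})$. The variance of each truncated term is at most $M$, so

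$$\eta:=\mathrm E|\bar L-1|\le\sqrt{M/b}+2\nu(L>M).$$

Under $\nu$, $\log L$ is a sum of $d$ i.i.d. variables whose moments of each order are uniformly bounded. Its $q$-th absolute central moment is therefore $O(d^{q/2})$ for every $q$. Hence $\eta$ decays faster than any power of $d$.

Let $H:=\max_\ell(|G_\ell|+|\log L_\ell|)$. Then $H\le C(d+\|Z\|^2+\max_\ell\|c_\ell\|^2)$, so $\mathrm EH^2=O(d^2)$ by (3). By symmetry, $\mathrm E\bar LH^2$ is the mean of $H^2$ when $(Z,c_1)\sim\nu$ and the other centers keep their law. It is also $O(d^2)$.

*Step 3: The mixture.* Choose $\pi_\ell\propto\omega(c_\ell)$, and let $\bar\omega=b^{-1}\sum_\ell\omega(c_\ell)$. By Jensen's inequality, the resulting density satisfies

$$\log\frac{\widehat p(Z)}{p(Z)}=\log\frac{\sum_\ell L_\ell e^{G_\ell}}{b\bar\omega}\ge\sum_\ell\frac{L_\ell}{b\bar L}G_\ell+\log\bar L-\log\bar\omega.$$

The sum on the right differs by at most $|\bar L-1|H$ from $b^{-1}\sum_\ell L_\ell G_\ell$, whose mean is $-d\Delta$. By the Cauchy–Schwarz inequality,

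$$\mathrm E|\bar L-1|H\le\big(\eta\,\mathrm E(1+\bar L)H^2\big)^{1/2}=o(1).$$

Next, $\log\bar L\ge-2|\bar L-1|$ when $\bar L\ge1/2$, and $\log\bar L\ge-H$ always. Thus $\mathrm E\log\bar L\ge-2\eta-(2\eta\,\mathrm EH^2)^{1/2}=-o(1)$. Finally, $\mathrm E\log\bar\omega\le\log\mathrm E\bar\omega=0$. Taking expectations and using (2) proves the lemma. ■

We will also use an elementary fact.

**(F)** If $V_d\in[0,1]$, $\Pr(V_d\le v+\delta)\to1$ for every $\delta>0$, and $\liminf\mathrm EV_d\ge v$, then $V_d\to v$ in probability.

The suprema of $J_b$ in Theorems 3 and 4 lie in $[0,I]$, as is seen by letting $\sigma\to\infty$.

### Proof of Theorems 1 and 3

Here $\gamma=1$, so $a=\lambda$. With $t=\sigma^{-2}=\lambda/(1-\lambda)$, expanding $\Delta$ gives

$$\frac Id-\Delta=\log(1+t)-t+\frac12\sum_\pm\Big[\log(1-r_\pm^2)+2ts_\pm r_\pm\sqrt{w_\pm}-(1-\lambda)t^2s_\pm w_\pm\Big].\tag{5}$$

We have $\log(1-r^2)+2tsr\sqrt w\le t^2s^2w$. Hence, as $t\to0$ with $w$ bounded,

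$$\frac Id-\Delta\le\frac{t^2}{2}\big[\rho(s_+w_+-s_-w_-)-1+O(t)\big].\tag{6}$$

*Step 1: Proof of Theorems 1(a) and 3(a).* Consider either of two cases:

- (A) $\rho_*<1/\sqrt2$ and $R_*=0$;
- (B) $\rho_*=0$ and $0\le R_*<1$.

We claim that there is $\delta>0$ such that $\Delta>I/d$ whenever $|\rho-\rho_*|\le\delta$, $R(w,r)\le R_*+\delta$ and $0<\lambda<1$. Note that $I/d$ depends only on $\rho$.

Suppose not. The sublevel sets of $R$ are compact. So there is a sequence with $\Delta\le I/d$ along which $\rho\to\rho_*$, $(w,r)$ converges to a point with $R\le R_*$, and $\lambda$ converges in $[0,1]$. In case (A), the limit has $w_\pm=1$ and $r_\pm=0$.

The limit of $\lambda$ cannot be $1$, since then $\Delta\to\infty$. It cannot be $0$, since the bracket in (6) would tend to $2\rho_*^2-1<0$. So the limit lies in $(0,1)$, and $\Delta\le I/d$ holds at the limit point.

In case (A), the right side of (5) at that point is $\log(1+t)-t-(1-\lambda)t^2<0$, a contradiction. In case (B), we get $\Delta=0$, which forces $r_\pm^2=\lambda$ and $w_\pm=1/\lambda$. But then

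$$R=f(1/\lambda)-\log(1-\lambda)=\sigma^2-\log\sigma^2\ge1>R_*.$$

This proves the claim. Lemma 6 now yields Theorem 1(a) from case (B) with $R_*=1-\epsilon$. It yields Theorem 3(a) from case (A) with $\kappa=\delta/2$.

*Step 2: Proof of Theorem 1(b).* Take $a=\lambda=1/2$, $w_\pm=(2\pm4\rho)/s_\pm$ and $r_\pm=\sqrt{w_\pm}/2$. Then $\Delta=0$ and $R\to f(2)+\log2=1$. Lemma 7 shows that the non-negative variable $I-J_b(1,1)$ has mean tending to zero.

*Step 3: Proof of Theorem 3(b).* Let $A_\ell(z):=z^\top c_\ell-\|z\|^2/2$ and $g_t:=b^{-1}\sum_\ell e^{tA_\ell}$. This function belongs to $\mathcal G_b(t^{-1/2},1)$. Let bars denote averages over $\ell$, and let $V(z)$ be the variance of $A_\ell(z)$ over $\ell$.

Fix $d$ and the centers, and expand at $t=0$. The third $t$-derivative of $\log g_t$ is bounded by $C\max_\ell|A_\ell|^3$, which is integrable. The linear terms cancel because $P\bar A=Q\bar A=-d$. Therefore

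$$J(g_t)=\frac{t^2}2\big[PV-QV-\mathrm{Var}_Q\bar A\big]+O(t^3).$$

The bracket equals

$$\frac{2\rho}b\sum_\ell(u_\ell-\bar u)^\top(v_\ell-\bar v)-\|\bar c\|^2-d.$$

After division by $d$, it converges in probability to $2\rho^2(1-1/b)-2/b-1$, which is positive by the assumption on $b$. Whenever the bracket is positive, $J(g_t)>0$ for small $t$.

*Step 4: Proof of Theorem 3(c).* On each sublevel set of $R$, we have $\Delta\to\infty$ uniformly as $\lambda\to1$. By compactness, the stated minimum is attained and is right-continuous in $R_0$. It is also left-continuous, since moving any $(w,r)$ with $R>0$ toward $w_\pm=1$, $r_\pm=0$ strictly decreases $R$.

Lemma 6 gives the lower bound on the loss with probability tending to one. Lemma 7, applied to near-minimizers with $R<R_0$ and $\lambda>0$, gives the matching upper bound in expectation. Now apply (F). ■

### Proof of Theorem 2

Here $\rho\sqrt d\to\sqrt{2I_0}$. Every $P_g$ with $g\in\mathcal G_b^+$ is a mixture of the laws $K_{\ell,\lambda}:=\mathcal N(\lambda c_\ell,(1-\lambda)\mathrm{Id})$ with $0\le\lambda<1$. Define

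$$B:=\Big\{z\ \Big|\ \big|\|z\|^2-2d\big|\le d^{3/5},\ \max_\ell z^\top c_\ell\le(2-\epsilon/2)d\Big\},\qquad T(z):=\frac{x^\top y}{\sqrt d}.$$

*Step 1: Proof of $P(B)\to1$ in probability.* The first condition in $B$ has probability tending to one, by Chebyshev's inequality. For a fixed $z$ satisfying it,

$$\mathrm Ee^{z^\top c_\ell}\le e^{(1+\rho)\|z\|^2/2}=e^{d+o(d)}.$$

So the second condition fails with probability at most $be^{-(1-\epsilon/2)d+o(d)}\to0$.

By (3), we may also assume that $\max_\ell\|c_\ell\|^2\le10d$.

*Step 2: Behavior of the components.* Under $K_{\ell,\lambda}$, the statistics $z^\top c_\ell$ and $\|z\|^2$ have variances $O(d)$. Their means are $\lambda\|c_\ell\|^2$ and $2d+\lambda(\lambda\|c_\ell\|^2-2d)$.

Suppose that $\lambda\ge d^{-1/3}$. If $\lambda\|c_\ell\|^2\ge(2-\epsilon/4)d$, the second condition in $B$ fails with high probability. Otherwise the mean of $\|z\|^2$ is at most $2d-\epsilon d^{2/3}/4$, and the first condition fails with high probability. In both cases $K_{\ell,\lambda}(B)\to0$ uniformly.

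Suppose that $\lambda<d^{-1/3}$, and write $z=\lambda c_\ell+\sqrt{1-\lambda}\,z'$ with $z'\sim Q$. Then $T(z)-T(z')$ has second moment $O(d\lambda^4+\lambda^2)=o(1)$. So $T$ converges in law to $\Phi_0:=\mathcal N(0,1)$, uniformly over these components.

Consequently, for every fixed interval $U$,

$$\sup_{g\in\mathcal G_b^+}P_g(B\cap\{T\in U\})\le\Phi_0(U)+o(1).$$

Step 1 and the central limit theorem also give $P(B\cap\{T\in U\})\to\Phi_1(U)$, where $\Phi_1:=\mathcal N(\sqrt{2I_0},1)$.

*Step 3: Data processing.* Partition $\mathbb R$ into finitely many non-degenerate intervals $U_j$. Apply the data processing inequality to the partition formed by $B^c$ and the sets $B\cap\{T\in U_j\}$. Uniformly in $g$, we obtain

$$\mathrm{KL}(P\|P_g)\ge\sum_j\Phi_1(U_j)\log\frac{\Phi_1(U_j)}{\Phi_0(U_j)}-o_p(1),$$

$$\mathcal A(g):=Q\sqrt{g_0g/Qg}\le\sum_j\sqrt{\Phi_0(U_j)\Phi_1(U_j)}+o_p(1).$$

As the partition is refined, the sums tend to $I_0$ and $e^{-I_0/4}$. The first bound and (2) give $\sup_gJ(g)\le o_p(1)$. Since $\min_{m>0}h_Q^2(mg,g_0)=1-\mathcal A(g)^2$, the second gives the Hellinger lower bound.

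Constants attain both limits, because $J(1)=0$ and

$$\mathcal A(1)=\prod_\pm\Big(\frac{2\sqrt{s_\pm}}{1+s_\pm}\Big)^{d/2}\to e^{-I_0/4}.\qquad■$$

### Proof of Theorem 4

The assumptions give $I\sim d\rho^2/2$ and $\liminf\Lambda/d^{2/3}>0$.

*Step 1: Lower bound on the loss.* By Lemma 6, it suffices to bound $\Delta$ from below subject to $R(w,r)\le\frac32(\theta+o(1))\rho^{2/3}$. We may assume $\Delta\le\rho^2$, since otherwise the loss exceeds $I$.

The bound on $R$ gives $w_\pm=1+O(\rho^{1/3})$ and $r_\pm=O(\rho^{1/3})$. The bound on $\Delta$ gives

$$q_\pm:=\frac{s_\pm(1-r_\pm^2)}{1-\lambda}=1+O(\rho),\qquad r_\pm-a\sqrt{w_\pm}=O(\rho).$$

Hence $a=O(\rho^{1/3})$ and $r_\pm^2=a^2w_\pm+O(\rho^{4/3})$. All these estimates are uniform in $\sigma$ and $\gamma$.

Put $\tau:=(w_+-w_-)/2$. Then $\log(q_+/q_-)=2(\rho-a^2\tau)+O(\rho^{4/3})$. Since $f(q_\pm)=\frac12\log^2q_\pm+O(\rho^3)$,

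$$\Delta\ge\tfrac18\log^2(q_+/q_-)-O(\rho^3)=\tfrac12(\rho-a^2\tau)^2-o(\rho^2).\tag{7}$$

Expanding $R$ and using the inequality between arithmetic and geometric means,

$$R\ge\tfrac12\tau^2+a^2-O(\rho)\ge\tfrac32(a^2|\tau|)^{2/3}-O(\rho).$$

Thus $a^2|\tau|\le(\theta^{3/2}+o(1))\rho$. By (7), $d\Delta/I\ge(\max\{1-\theta^{3/2},0\})^2-o(1)$. This already proves the theorem for $\theta=0$.

*Step 2: Upper bound on the loss.* Let $0<\theta'\le1$ and $\theta'<\theta$. Choose

$$a=\sqrt{\theta'}\rho^{1/3},\qquad\lambda=a^2,\qquad w_\pm=\frac{1\pm a}{s_\pm},\qquad r_\pm=a\sqrt{w_\pm}.$$

This corresponds to $\gamma=1/a=\sqrt{1+\sigma^2}$. We have $s_\pm(1-r_\pm^2)=1-\lambda\pm(\rho-a^3)$, and so

$$\Delta=-\frac12\log\left(1-\frac{(\rho-a^3)^2}{(1-\lambda)^2}\right),\qquad dR=(\theta'+o(1))\Lambda.$$

Since $d^{3/5}=o(\Lambda)$, Lemma 7 applies and gives

$$\mathrm E[I-J_b(\sigma,\gamma)]/I\le(1-\theta'^{\,3/2})^2+o(1).$$

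Let $\theta'\uparrow\min\{\theta,1\}$ and use (F). If $\theta>1$, we may take $\theta'=1$. Then $\Delta=0$, and Lemma 7 gives the last assertion. ■

### Proof of Theorem 5

By (3), with probability tending to one, all $\|u_\ell\|^2$ and $\|v_\ell\|^2$ are at most $5d$ in case (i) and at most $2d$ in case (ii). Condition on such centers.

Write $\varphi_\ell/Q\varphi_\ell=\psi_\ell(x)\psi'_\ell(y)$, where both factors have mean one under the standard normal law. For a probability vector $\pi$, put $g_\pi:=\sum_\ell\pi_\ell\psi_\ell\psi'_\ell$. Then $Qg_\pi=1$, and

$$\widehat I=\max_\pi\,[P_N\log g_\pi-\log Q_Ng_\pi].$$

*Step 1: Proof of $\sup_\pi|(P_N-P)\log g_\pi|=o_p(1)$.* For a VC-subgraph class of index $V$ and envelope $F$, the expected supremum of $|(P_N-P)h|$ is at most $C\|F\|_{L_2(P)}\sqrt{V/N}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

The functions $\log g_\pi$ are a strictly increasing transform of members of a $b$-dimensional linear space. Their index is therefore at most $b+2$. They have the envelope $C(d+\|z\|^2)$. The resulting bound is $O(d\sqrt{b/N})=o(1)$.

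*Step 2: Proof of $\inf_\pi Q_Ng_\pi\ge1-o_p(1)$.* The factor $\psi_\ell$ is the density of $\mathcal N(au_\ell,(1-\lambda)\mathrm{Id})$ with respect to the standard normal law. Under the former law, $\log\psi_\ell$ has variance $O(d)$ and mean

$$\tfrac12\big[a^2\|u_\ell\|^2+df(1-\lambda)\big].$$

This mean is at most $0.73d$ in case (i) and $(\frac23+o(1))\Lambda$ in case (ii). In both cases it is eventually below $\frac34\log b$, and $\sqrt d=o(\log b)$. Chebyshev's inequality shows that $\{\psi_\ell>b\}$ has probability $o(1)$ under that law.

Hence $\bar\psi_\ell:=\min\{\psi_\ell,b\}$ satisfies $Q\bar\psi_\ell=1-o(1)$ uniformly in $\ell$, and $Q\bar\psi_\ell^2\le b$. The lower-tail Chernoff bound for non-negative variables gives

$$\Pr\Big(\frac1N\sum_i\bar\psi_\ell(x_i)<Q\bar\psi_\ell-d^{-1/2}\Big)\le e^{-N/(2bd)}\le e^{-d^2/3}.$$

The same holds for $\bar\psi'_\ell:=\min\{\psi'_\ell,b\}$. Since $\log b=O(d)$, a union bound covers all $\ell$. The claim follows from $b/N\to0$ and

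$$\sum_{i\ne j}\psi_\ell(x_i)\psi'_\ell(y_j)\ge\Big(\sum_i\bar\psi_\ell(x_i)\Big)\Big(\sum_j\bar\psi'_\ell(y_j)-b\Big).$$

*Step 3: Conclusion.* Let $\pi^*$ maximize $J(g_\pi)$. It depends only on the centers, and $J(g_{\pi^*})=I-o_p(1)$ by Theorem 1(b) or Theorem 4. The variable $Q_Ng_{\pi^*}$ is non-negative, has conditional mean one, and is at least $1-o_p(1)$. It therefore tends to one in probability.

Write $\widehat g=g_{\widehat\pi}/Q_Ng_{\widehat\pi}$. Comparing $\widehat\pi$ with $\pi^*$ and using Step 1,

$$I-o_p(1)\le\widehat I=J(\widehat g)-\log Q_Ng_{\widehat\pi}+o_p(1).$$

We have $J(\widehat g)\le I$, and $\log Q_Ng_{\widehat\pi}\ge-o_p(1)$ by Step 2. It follows that $\widehat I-I$, $J(\widehat g)-I$ and $\log Q_Ng_{\widehat\pi}$ all tend to zero in probability. Finally, (2) gives

$$h_Q(\widehat g,g_0)\le\big|(Q_Ng_{\widehat\pi})^{-1/2}-1\big|+\sqrt{I-J(\widehat g)}=o_p(1).\qquad■$$
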